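\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsthm,amssymb,cite}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Tmix}{T_{\operatorname{mix}}}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\wt}{wt}
\allowdisplaybreaks

\begin{document}
\title{On the Worst-Case Complexity of Reweighted Gibbs Decoding for Reed--Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gibbs decoder for Reed--Muller (RM) codes samples from the posterior, and is known to mix slowly in the worst case. We ask whether it becomes efficient when the likelihood is replaced by another nondecreasing function of it. We allow any such reweighting, any generator matrix and any block updates, all chosen independently of the received sequence. The cost of a decoder is the largest of the number of candidates in an update, the worst-case mixing time, and the inverse stationary probability of the transmitted message when there is no noise. For order two, an explicit reweighting, used with blocks of $O(\log n)$ bits or with minimum-weight moves, mixes in time polynomial in the length $n=2^m$ on every received sequence. It list decodes any constant fraction of errors below $1/2$ in polynomial time, whereas no power of the posterior has polynomial cost. For every fixed order $r\ge3$, every such decoder has cost $2^{\Omega(k)}$, where $k$ is the dimension, which matches exhaustive search up to a constant in the exponent. The cost remains superpolynomial for all $3\le r\le 2m/3$.
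\end{abstract}

\section{Introduction}

The Reed--Muller code $\RM(r,m)$, of length $n=2^m$, goes back to \cite{Muller,Reed}. RM codes of constant rate are now known to achieve capacity under optimal decoding, on the erasure channel \cite{Kudekar} and on all binary memoryless symmetric channels \cite{RP,AS}, although no polynomial-time decoder is known to do so (see \cite{ASS}). Codes of fixed order are better understood algorithmically. In particular, $\RM(2,m)$ has $n^{\Theta(\log n)}$ codewords, yet it can be list decoded in polynomial time from any constant fraction of errors below $1/2$ \cite{GKZ}; see also \cite{FT}. Such algorithms are built around the algebra of the code. This paper concerns what can be achieved by a sampler that only compares Hamming distances.

\subsection{Decoding by Reweighted Sampling}

A Markov chain Monte Carlo (MCMC) decoder \cite{Neal,HK} runs a chain whose stationary distribution is the posterior of the message given the received sequence $\y$. The Gibbs decoder does so by resampling one message bit at a time. Xia, Kwan and Wang \cite{XKW} constructed received sequences on which this decoder, for RM codes of constant rate, has mixing time at least $\exp(n^{1/2-o(1)})$. They pointed to three variations: block updates, raising the posterior to a power (tempering), and the minimum-weight moves of Jain, Rameshwar and Kashyap \cite{JRK}. They left open whether another MCMC decoder can run in polynomial time.

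A decoder, however, does not need the posterior. It can draw many samples and keep the one closest to $\y$, so any distribution that gives inverse-polynomial probability to the transmitted message will do. Tempering is only a one-parameter family of such distributions. This suggests the following question: \emph{for which RM codes does some monotone function of the likelihood make Gibbs decoding polynomial in the worst case?}

Reweighting is a classical device. It underlies multicanonical sampling \cite{BN}, and it has been analyzed for spin systems as entropy dampening \cite{BR} and landscape modification \cite{Choi}. The difficulty in decoding is that a single function must serve all $2^n$ received sequences. It must be steep enough to single out a nearby codeword, and flat enough to release the chain from every decoy that $\y$ may contain.

\subsection{Main Contribution}

We show that, among orders $r\le 2m/3$, these two demands are compatible exactly when $r\le2$. For $r=2$ we give an explicit reweighting and two chains that mix in polynomial time on every $\y$. To our knowledge, this is the first such guarantee for Gibbs decoding of RM codes of order two. For fixed $r\ge3$ we show that no choice of monotone reweighting, generator matrix and block updates, made independently of $\y$, improves on exhaustive search by more than a constant in the exponent.

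The closest earlier result that we know on the quadratic landscape is that of Chen, Gong, Ye and Zhang \cite{CGYZ}. They bound the number of approximate local maxima of the fidelity with stabilizer states, which include the quadratic phases. That bound does not concern mixing, and we do not use it.

\section{Preliminaries}

Logarithms are in base $2$ unless written $\ln$, and $m$ is assumed to be large.

\subsection{Reed--Muller (RM) Codes}

We identify a message, and its codeword, with a multilinear polynomial $f\in\F_2[z_1,\dots,z_m]$ of degree at most $r$. The code has dimension $k=\binom{m}{\le r}$ and minimum distance $d=2^{m-r}$, and all its weights are even when $r<m$. The minimum-weight codewords of $\RM(2,m)$ are the products of two affine functions with independent linear parts. There are fewer than $n^2$ of them.

For a received sequence $\y:\F_2^m\to\F_2$, put
$$
\corr_\y(f)=\E_z(-1)^{f(z)+\y(z)}=1-\tfrac2n\, d_H(f,\y),
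$$
and $\bias(f)=\corr_{\mathbf 0}(f)$. Parseval's identity states that
\begin{equation}\label{eq:parseval}
\sum_{\xi}\corr_\y(f+\xi)^2=1,
\end{equation}
where $\xi$ runs over the $n$ linear forms.

\subsection{Markov Chain and Mixing Time}

Let $P$ be a finite chain that is reversible with respect to $\mu\propto w$, where $w>0$. Its mixing time $\Tmix$ is the least number of steps after which, from every initial state, its law is within total variation distance $1/4$ of $\mu$. The bottleneck ratio of a set $\mathcal S$ is
$$
\Phi(\mathcal S)=\frac{\sum_{a\in\mathcal S,\,b\notin\mathcal S}w(a)P(a,b)}{w(\mathcal S)}.
$$

\begin{theorem}[{\cite[Theorem 7.4]{LP}}]\label{thm:bottleneck}
If $0<\mu(\mathcal S)\le\frac12$, then $\Tmix\ge1/(4\Phi(\mathcal S))$.
\end{theorem}

For upper bounds we use a form of Sinclair's flow method \cite{Sinclair}.

\begin{lemma}\label{lem:flow}
Let $P$ have nonnegative eigenvalues. Suppose that from each state $a$ there starts a random path $\gamma_a$ of length at most $L$, whose endpoint has a law not depending on $a$. Suppose that each step $(b,b')$ of each path satisfies $w(b)P(b,b')\ge\eta\min\{w(b),w(b')\}$, and that
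$$
\sum_a w(a)\Pr[b\in\gamma_a]\le Mw(b)\quad\text{for all }b.
$$
Then $\Tmix=O\big(\frac{LM}{\eta}\log\frac{4}{\min_a\mu(a)}\big)$.
\end{lemma}

\begin{IEEEproof}
Erase loops from the paths. An edge $\{b,b'\}$ is then used with total weight at most $M\min\{w(b),w(b')\}\le (M/\eta)w(b)P(b,b')$. Let $e_a$ be the endpoint of $\gamma_a$. For any real function $h$, the mean $\E h(e_a)$ does not depend on $a$, so
\begin{align*}
\operatorname{Var}_\mu h&\le\sum_a\mu(a)\,\E\big(h(a)-h(e_a)\big)^2\\
&\le\frac{LM}{\eta}\sum_{\{b,b'\}}\mu(b)P(b,b')\big(h(b)-h(b')\big)^2
\end{align*}
by Cauchy--Schwarz. The spectral gap is therefore at least $\eta/(LM)$, and \cite[Theorem 12.4]{LP} gives the claim.
\end{IEEEproof}

\subsection{Reweighted Gibbs Decoding}

A \emph{reweighted Gibbs decoder} for $\RM(r,m)$ consists of
\begin{itemize}
\item a nondecreasing \emph{profile} $\varphi:[-1,1]\to(0,\infty)$, and
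\item a random linear subcode $U$, the \emph{block}, of dimension at most $D$, where $D\ge1$.
\end{itemize}
Both may depend on the code and the channel, but not on $\y$. The target distribution is
$$
\mu_\y(f)\propto w(f):=\varphi(\corr_\y(f)).
$$
From state $f$, the decoder draws a fresh $U$ and moves to a sample from $\mu_\y$ conditioned on $f+U$. Its transition matrix $P$ is an average of conditional expectations, so it is reversible with nonnegative eigenvalues.

On a binary symmetric channel with crossover probability $p<\frac12$, the posterior and its powers correspond to the \emph{tempered} profiles $\varphi(t)=e^{\beta t}$, $\beta\ge0$. The decoder of \cite{XKW} has $\beta=\frac n2\ln\frac{1-p}{p}$, with $U$ spanned by a random monomial. Other laws of $U$ give other generator matrices, block updates, and the moves of \cite{JRK}.

The \emph{cost} of the decoder is
$$
T=\max\Big\{2^D,\ \max_\y\Tmix(\y),\ 1/\mu_{\mathbf 0}(0)\Big\}.
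$$
The first term bounds the number of candidates in one update. The last asks only that the transmitted message be sampled with reasonable probability when there is no noise. Exhaustive search, in which $U$ is the whole code, has cost $2^k$. For $r\le1$ this is already polynomial in $n$.

Write $q(g)=\Pr[g\in U]$. The definitions give
\begin{equation}\label{eq:edge}
w(f)P(f,g)\le q(f+g)\min\{w(f),w(g)\}
\end{equation}
and $\sum_g q(g)\le T$.

\section{Main Results}

Define the profile
$$
\varphi_*(t)=F\Big(\frac{t\sqrt n}{4}\Big),\qquad
F(u)=\begin{cases}1,&u\le1,\\ 2^{2(\log u)^2},&u\ge1.\end{cases}
$$
We consider two decoders for $\RM(2,m)$ with this profile. In the \emph{affine-block decoder}, $U$ is spanned by $\RM(1,m)$ and one uniformly random monomial $z_iz_j$, $i<j$. It updates $m+2$ message bits at a time, and a step takes $O(n\log n)$ arithmetic operations by the fast Hadamard transform. In the \emph{minimum-weight decoder}, $U$ is spanned by a uniformly random minimum-weight codeword.

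\begin{theorem}\label{thm:two}
For $\RM(2,m)$ with profile $\varphi_*$, the following hold for every $\y\in\F_2^n$, with absolute constants.
\begin{enumerate}
\item Every $f$ has $\mu_\y(f)=\Theta\big(2^{-k}\varphi_*(\corr_\y(f))\big)$.
\item The affine-block decoder has $\Tmix=O(n^4\log^{10}n)$.
\item The minimum-weight decoder has $\Tmix=n^{O(1)}$.
\end{enumerate}
In particular, both decoders have cost $n^{O(1)}$.
\end{theorem}

\begin{corollary}\label{cor:list}
Let $4/\sqrt n\le\varepsilon\le1$, $\rho=2\log(1/\varepsilon)$ and $\mathcal L_\varepsilon=n^{\rho}2^{-\rho^2/2}$. For every $\y$, at most $O(n^{9/2}\mathcal L_\varepsilon)$ codewords of $\RM(2,m)$ lie within distance $(1-\varepsilon)n/2$ of $\y$. With probability $1-o(1)$, the affine-block decoder finds all of them in $O(n^{10}\mathcal L_\varepsilon)$ arithmetic operations. For $\y=\mathbf 0$ there are $\Omega(n^{-2}\mathcal L_\varepsilon)$ such codewords.
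\end{corollary}

Thus a single chain, which is not told the radius, list decodes in time within a polynomial factor of the worst-case list size. From order three on, no decoder of our type has polynomial cost.

\begin{theorem}\label{thm:fixed}
For each fixed $r\ge3$ there is $c_r>0$ such that, for all large $m$, every reweighted Gibbs decoder for $\RM(r,m)$ has cost $T\ge2^{c_rk}$.
\end{theorem}

\begin{theorem}\label{thm:general}
There is an absolute constant $c>0$ such that the following hold for all large $m$.
\begin{enumerate}
\item If $3\le r\le2m/3$, then every reweighted Gibbs decoder for $\RM(r,m)$ has
$$
\log T\ge c\,\frac{rk}{m2^r}=\Omega(\log^2n).
$$
\item If $2\le r\le 2m/3$ and the profile is tempered, then $\log T\ge ck/2^r$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part 2) of Theorem~\ref{thm:general}, every tempered decoder for $\RM(2,m)$ has cost $n^{\Omega(\log n)}$. The profile $\varphi_*$ acts as a state-dependent inverse temperature $(\ln\varphi_*)'(t)=4\log(t\sqrt n/4)/t$, which decreases for $t>4e/\sqrt n$. In this range, the better the current codeword fits, the hotter the chain runs.
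\end{remark}

\begin{remark}
At constant rate, part 1) of Theorem~\ref{thm:general} gives $\log T=\Omega(2^{m-r})$. This is the exponent obtained in \cite{XKW}, now for every profile and every choice of blocks. Unlike the sequence in \cite{XKW}, our hard sequences need not be typical channel outputs, and we make no average-case claim.
\end{remark}

\section{Proof of Theorem~\ref{thm:two}}

The proof has two steps. Lemma~\ref{lem:drift} shows that adding a random product of two linear forms at least halves the expected weight of a coset of $\RM(1,m)$, up to an additive constant. It uses nothing about $\y$ except \eqref{eq:parseval}. Then we route flow along the random walk that adds such products. The walk reaches the uniform distribution in $m$ steps, and Lemma~\ref{lem:drift} prevents it from overloading any state. Lemma~\ref{lem:moves} converts the walk into minimum-weight moves.

Fix $\y$. Let $\mathcal A=\RM(2,m)/\RM(1,m)$, and represent $A\in\mathcal A$ by a sum of monomials of degree two, the \emph{quadratic part}. For a linear form $\xi$ put
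$$
u_A(\xi)=\tfrac{\sqrt n}{4}\,|\corr_\y(A+\xi)|,\qquad W(A)=\E_\xi F(u_A(\xi)).
$$
Of the polynomials $A+\xi$ and $A+\xi+1$, one has weight $F(u_A(\xi))$ and the other has weight $1$. So the coset $A$ has total weight $nV(A)$, where $V=W+1$. Let $f_A$ be a member of this coset with the largest correlation. Then $w(f_A)\ge W(A)\ge V(A)/2$.

\begin{lemma}\label{lem:drift}
There is an absolute constant $C_0$ such that, for every $A$ and independent uniform linear forms $\ell,\ell'$,
$$
\E\,W(A+\ell\ell')\le\tfrac12W(A)+C_0.
$$
Moreover, $W(A+\ell\ell')\le n^2W(A)$ for all $\ell,\ell'$.
\end{lemma}

\begin{lemma}\label{lem:moves}
\begin{enumerate}
\item Any $f$ with quadratic part $A$ is joined to $f_A$ by at most four minimum-weight moves, through states of weight at least $w(f)$.
\item For linear forms $\ell,\ell'$, the state $f_A$ is joined to $f_{A+\ell\ell'}$ by at most five such moves, through states of weight at least $w(f_A)/n^2$.
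\end{enumerate}
\end{lemma}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:drift}}]
For all linear forms $\ell,\ell'$,
$$
(-1)^{\ell\ell'}=\tfrac12\big(1+(-1)^\ell+(-1)^{\ell'}-(-1)^{\ell+\ell'}\big).
$$
Let $u_1,\dots,u_4$ be the values of $u_A$ at $\xi$, $\xi+\ell$, $\xi+\ell'$ and $\xi+\ell+\ell'$, and let $v=(u_1+\dots+u_4)/2$. The identity gives
\begin{equation}\label{eq:four}
W(A+\ell\ell')\le\E_\xi F(v).
\end{equation}
When $\xi,\ell,\ell'$ are independent and uniform, so are any three of these four forms. By \eqref{eq:parseval}, $\E u_j^2=1/16$, and hence $\Pr[u_j>s]\le1/(16s^2)$.

Condition on $\xi$ and write $u=u_1$. On the event that $u_2,u_3,u_4\le u$, one of the following cases occurs, and $v\le\lambda u$.
\begin{center}
\begin{tabular}{lcc}
Among $u_2,u_3,u_4$ & $\lambda$ & Probability\\ \hline
none exceeds $u/4$ & $7/8$ & $\le1$\\
exactly one exceeds $u/4$ & $5/4$ & $\le3/u^2$\\
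all exceed $3u/4$ & $2$ & $\le1/(81u^4)$\\
otherwise & $15/8$ & $\le3/u^4$
\end{tabular}
\end{center}
In the last case, at least two of the values exceed $u/4$ and at least one is at most $3u/4$. For $u\ge8/7$ and each $\lambda$ in the table,
$$
F(\lambda u)=2^{2(\log\lambda)^2}u^{4\log\lambda}F(u).
$$
We have $4\log\frac78<0$, $4\log\frac54<2$ and $4\log\frac{15}8<4$. So only the third case contributes as $u\to\infty$, and
$$
\E\big[F(v)\mathbf 1\{u_1=\max\nolimits_ju_j\}\,\big|\,\xi\big]\le\big(\tfrac4{81}+o(1)\big)F(u).
$$
This is at most $F(u)/8$ for $u\ge u_0$, where $u_0$ is an absolute constant. The same holds with any $u_j$ in the role of $u_1$. If all the $u_j$ are below $u_0$, then $F(v)\le F(2u_0)$. Summing proves the first claim with $C_0=F(2u_0)$.

For $0\le u\le\sqrt n/4$ and $n\ge16$ we have
\begin{equation}\label{eq:double}
F(2u)\le4\max\{1,u\}^4F(u)\le\tfrac{n^2}{64}F(u).
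\end{equation}
Since $F(v)\le\sum_jF(2u_j)$, the second claim follows from \eqref{eq:four}.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:moves}}]
For 1), write $f_A=f+\lambda$, where $\lambda$ is affine and may be assumed nonzero. If $\lambda=1$, then $\corr_\y(f)\le0$, so $w(f)=1$ is the least possible weight. We add the indicators of four parallel flats of codimension two.

Otherwise, choose a linear form $\ell$ independent of the linear part of $\lambda$. Both $f+\lambda\ell$ and $f+\lambda(\ell+1)$ are one move from $f$ and one move from $f_A$. Their correlations sum to $\corr_\y(f)+\corr_\y(f_A)$, so one of them has correlation at least $\corr_\y(f)$.

For 2), we may assume that $\ell,\ell'$ are independent, since otherwise $A+\ell\ell'=A$. The four polynomials $f_A+(\ell+s)(\ell'+s')$, with $s,s'\in\F_2$, have average correlation $\corr_\y(f_A)/2$. By \eqref{eq:double}, one of them has weight at least $w(f_A)/n^2$. Move to it and apply 1).
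\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Theorem~\ref{thm:two}}]
Averaging Lemma~\ref{lem:drift} over a uniform $A$ gives $\E_AW(A)\le2C_0$. Hence $\sum_fw(f)=2^{k-1}\E_AV(A)=\Theta(2^k)$, which is 1). In particular, $\log(1/\min_f\mu_\y(f))=O(m^2)$.

Let $K$ be the symmetric transition matrix on $\mathcal A$ that adds $\ell\ell'$ for independent uniform $\ell,\ell'$. Iterating Lemma~\ref{lem:drift} gives an absolute constant $C_1$ with
\begin{equation}\label{eq:iterate}
K^tV\le V+2C_0\le C_1V\quad\text{for all }t\ge0.
\end{equation}
Starting from $A_0$, set $A_t=A_{t-1}+\ell_t\ell'_t$ for $1\le t\le m$. Here the forms are independent and uniform, conditioned on $\ell_1,\dots,\ell_m$ being a basis. Given such a basis, the linear map $(\ell_t')_t\mapsto\sum_t\ell_t\ell'_t$ is onto $\mathcal A$, so $A_m$ is uniform. The conditioning event has probability above $1/4$, so removing it costs at most a factor $4$ in upper bounds.

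\emph{Part 2).} Under the affine-block decoder, the quadratic part is itself a Markov chain, namely the single-bit Gibbs sampler on $\mathcal A$ with weights $V$. After one step, the affine part has its stationary conditional law given the quadratic part. It therefore suffices to bound the mixing time on $\mathcal A$, where Lemma~\ref{lem:flow} applies with $\eta=m^{-2}$.

Pass from $A_{t-1}$ to $A_t$ by going through the pairs $i<j$ in order of increasing $j$, and flipping the coefficient of $z_iz_j$ if that monomial occurs in $\ell_t\ell'_t$. The whole path has at most $m^3$ positions. At a given position the state is $A_{t-1}+B$, where $B$ is determined by $\ell_t,\ell'_t$. Moreover, $B$ is a sum of two products of linear forms: the product of the truncations of $\ell_t,\ell'_t$ to the first $j-1$ variables, and a multiple of $z_j$.

Without the conditioning, $B$ is independent of $A_{t-1}$. So for every $A\in\mathcal A$,
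\begin{align*}
\sum_{A_0}V(A_0)\Pr[A_{t-1}+B=A]&\le4\,\E\,(K^{t-1}V)(A+B)\\
&\le4C_1n^4V(A),
\end{align*}
by \eqref{eq:iterate} and the second claim of Lemma~\ref{lem:drift}. Thus $L\le m^3$ and $M=O(m^3n^4)$, and $\Tmix=O(m^{10}n^4)$.

\emph{Part 3).} Here we may take $\eta=1/(2n^2)$. From a state $f$ with quadratic part $A_0$, use Lemma~\ref{lem:moves} to go to $f_{A_0},f_{A_1},\dots,f_{A_m}$ in turn. Then $L\le5m+4$.

Fix a state $g$. If the initial segment from $f$ visits $g$, then $w(f)\le w(g)$ and $f$ is one of at most $n^8$ states. If a segment leaving $f_A$ visits $g$, then $V(A)\le2n^2w(g)$ and $A$ is one of at most $n^{10}$ cosets. By \eqref{eq:iterate}, the paths with $A_{t-1}=A$ have total weight at most $4C_1nV(A)$. Hence $M=O(mn^{13})$, and Lemma~\ref{lem:flow} proves 3).

Finally, $\log\varphi_*(1)=(m-4)^2/2$ and $k=1+m/2+m^2/2$. So 1) gives $\mu_{\mathbf 0}(0)=\Omega(n^{-9/2})$, and both costs are polynomial.
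\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Corollary~\ref{cor:list}}]
We have $\log\varphi_*(\varepsilon)=(m-4-\rho)^2/2$. By part 1) of Theorem~\ref{thm:two}, each $f$ with $\corr_\y(f)\ge\varepsilon$ has $\mu_\y(f)=\Omega(n^{-9/2}/\mathcal L_\varepsilon)$, which bounds the list size. After $O(k\Tmix)$ steps from any state, each $f$ has probability at least $\mu_\y(f)/2$. So $O(kn^{9/2}\mathcal L_\varepsilon)$ such rounds find the whole list with probability at least $1-2^{-k}$.

For the last claim, let $\rho'$ be the largest even integer not exceeding $\rho$. Choose a space of linear forms of dimension $\rho'$, a nondegenerate quadratic part in these forms, a linear part in the same space, and the constant that makes the bias positive. This gives $\Omega(2^{\rho'(m-\rho')+\binom{\rho'}{2}+\rho'})=\Omega(n^{-2}\mathcal L_\varepsilon)$ distinct polynomials of bias $2^{-\rho'/2}\ge\varepsilon$.
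\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:fixed}}

We bound the growth of $\log\varphi$ between correlations of about $n^{-1/2}$ and $1/4$ in two ways. Lemma~\ref{lem:growth} shows that it must be nearly $k$, or else the chain cannot find a noiseless codeword. Lemma~\ref{lem:well} plants two decoys on a subspace of codimension $j$. Together with the counting bound of Lemma~\ref{lem:count}, it limits the growth near correlation $2^{-j}$ to about $\binom{m-j}{r-1}$ per doubling. Summed over $j\le m/2$, this is only about $(1-2^{-r})k$. For $r=2$ the leading term of the counting bound is twice as large, and no contradiction arises.

Let $N(t)$ be the number of $f\in\RM(r,m)$ with $\bias(f)\ge t$. Let $\mathcal N_r(m,b)$ be the maximum over $\y$ of the number of $f\in\RM(r,m)$ with $|\corr_\y(f)|\ge b$, and put $\Lambda_r(m,i)=\log\mathcal N_r(m,2^{-i})$. In this section, implied constants depend only on $r$.

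\begin{lemma}\label{lem:growth}
For any order $r$, any decoder of cost $T$ and any $0<t_0\le\frac14$,
$$
\frac{\varphi(1/4)}{\varphi(t_0)}\ge\frac{N(t_0)}{8T^3N(1/4)}.
$$
\end{lemma}

\begin{lemma}\label{lem:count}
For fixed $r\ge3$ and all integers $m,i\ge1$,
$$
\Lambda_r(m,i)\le i\binom{m}{r-1}+O\big(i^2m^{r-2}+m^{r-1}\big).
$$
\end{lemma}

\begin{lemma}\label{lem:well}
Fix $r\ge3$ and a sufficiently small $\delta>0$. Let $m$ be large, let $i=\lfloor\delta m\rfloor$, and let $j\ge0$ be an integer with $i+j\le(\frac12-\delta)m$. If $T\le2^{\delta^2k}$, then
$$
\log\frac{\varphi(2^{-j-2})}{\varphi(2^{-j-i+1})}\le\Lambda_r(m-j,i)+\log(8T^2).
$$
\end{lemma}

Related counting bounds appear in \cite{KLP,SS}. We need the leading constant $1$ for $i$ linear in $m$, so we give a proof. It uses the linear bound of slice rank by analytic rank \cite{AKZ,CM}, in the following form.

\begin{theorem}[{\cite[Theorem 1.2]{Lampert}}]\label{thm:slice}
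Let $\tau$ be a trilinear form over $\F_2$ with $\E(-1)^{\tau}=2^{-a}$. Then $\tau$ is a sum of at most $5a+4\log(a+1)+29$ terms, each a linear form in one argument times a bilinear form in the other two.
\end{theorem}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:growth}}]
We may assume $N(t_0)\ge2N(1/4)$, since otherwise the claim follows from monotonicity. Take $\y=\mathbf 0$ and $\mathcal S=\{f:\bias(f)<\frac14\}$. Then $w(\mathcal S)\ge N(t_0)\varphi(t_0)/2$, and \eqref{eq:edge} gives
$$
\Phi(\mathcal S)\le\frac{2T\,N(1/4)\,\varphi(1/4)}{N(t_0)\,\varphi(t_0)}.
$$
If $\mu_{\mathbf 0}(\mathcal S)\le\frac12$, Theorem~\ref{thm:bottleneck} gives $\Phi(\mathcal S)\ge1/(4T)$. Otherwise it applies to $\mathcal S^c$, which contains $0$. By reversibility,
$\Phi(\mathcal S)\ge\Phi(\mathcal S^c)\mu_{\mathbf 0}(\mathcal S^c)\ge1/(4T^2)$.
The claim follows in both cases.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:count}}]
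\emph{The case $r=3$.} Fix $\y$ and put $b=2^{-i}$. Among the cubics with $|\corr_\y|\ge b$, take a maximal family $f_1,\dots,f_p$ whose pairwise sums have $|\bias|<b^2/2$. Choose signs so that each $\pm(-1)^{f_a}$ has positive correlation with $(-1)^\y$. Cauchy--Schwarz, applied to their sum, gives $p^2b^2\le p+p^2b^2/2$. So $p\le2^{2i+1}$.

By maximality, every member of the list is $f_a+g$ for some $a$, with $|\bias(g)|\ge2^{-2i-1}$. Fix $a$ and put $\y'=\y+f_a$. We count such $g$ with $|\corr_{\y'}(g)|\ge b$.

The third derivative $\tau(h_1,h_2,h_3)$ of $g$ is a trilinear form. Three applications of Cauchy--Schwarz give $\E(-1)^\tau\ge\bias(g)^8$. By Theorem~\ref{thm:slice}, $\tau$ vanishes on $H\times H\times H$ for a subspace $H$ of codimension $s=O(i)$. So $g$ has degree at most two on each coset of $H$. There are $2^{O(im)}$ choices of $H$.

For each $H$, fix coordinates $(v,x)\in\F_2^s\times\F_2^{m-s}$ in which $H=\{v=0\}$. Then
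$$
g(v,x)=Q_v(x)+g'(v,x),
$$
where $Q_v$ is a sum of monomials of degree two in $x$ with coefficients affine in $v$, and $g'$ has degree at most one in $x$. There are $2^{O(i^2m)}$ choices of $g'$.

Call $v$ \emph{good} if $g(v,\cdot)$ has correlation at least $b/2$ in absolute value with $\y'(v,\cdot)$. At least a fraction $b/2$ of all $v$ are good, so their affine span has codimension at most $i+1$. Hence $\F_2^s$ has an affine basis in which all but at most $i+1$ points are good. There are $2^{O(i^2)}$ choices of this basis and of its good points.

The map $v\mapsto Q_v$ is determined by its values on the basis. At a good point there are $2^{O(im)}$ possible values. This follows from Corollary~\ref{cor:list} in $m-s$ variables, and is trivial outside the range of that corollary, where $m-s=O(i)$. At any other point there are at most $2^{\binom m2}$ values. Altogether,
$$
\Lambda_3(m,i)\le(i+1)\tbinom m2+O(i^2m).
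$$

\emph{The case $r\ge4$.} Let $|\corr_\y(f)|\ge b$. By \eqref{eq:parseval}, some linear form $\xi\neq0$ has $|\corr_\y(f+\xi)|\le2^{-(m-1)/2}$. On the two cosets of $\ker\xi$, the correlations of $f$ with $\y$ are $\corr_\y(f)\pm\corr_\y(f+\xi)$. Both have absolute value at least $b'=b-2^{-(m-1)/2}$. When the cosets are identified by a translation, the two restrictions of $f$ differ by a polynomial of degree at most $r-1$. Therefore
$$
\mathcal N_r(m,b)\le2^m\,\mathcal N_r(m-1,b')\,\mathcal N_{r-1}(m-1,b').
$$
Start with $b=2^{-i}$ and iterate until $m_0=\min\{m,2i+8\}$ variables remain. The total decrease in $b$ is less than $2^{-i-1}$, so
$$
\Lambda_r(m,i)\le m^2+\binom{m_0}{\le r}+\sum_{m'=m_0}^{m-1}\Lambda_{r-1}(m',i+1).
$$
We have $\binom{m_0}{\le r}=O(i^2m^{r-2})$ and $\sum_{m'<m}\binom{m'}{r-2}=\binom m{r-1}$. Induction on $r$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:well}}]
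Let $H=\{z_1=\dots=z_j=0\}$. Restriction $f\mapsto f_H$ maps the code onto $\RM(r,m-j)$, whose dimension is $k_j\ge2^{-r-1}k$. Let $\mathcal B$ be the set of polynomials in $\RM(r,m-j)$ with $|\bias|\ge2^{-i}$. By Lemma~\ref{lem:count}, $\log|\mathcal B|\le\Lambda_r(m-j,i)=O(\delta k)$.

For a uniform $h\in\RM(r,m-j)$, the sum
\begin{equation}\label{eq:jump}
\sum_g q(g)\,\mathbf 1\{g_H\in h+\mathcal B+\mathcal B\}
\end{equation}
has mean at most $T|\mathcal B|^22^{-k_j}$. For small $\delta$ this is at most $1/(8T)$. Fix $h$ for which \eqref{eq:jump} is at most $1/(8T)$. Since $q(0)=1$, we have $h\notin\mathcal B+\mathcal B$. Thus $\mathcal B$ and $h+\mathcal B$ are disjoint, and $|\bias(h)|<2^{-i}$.

Set $\y(z)=0$ if $z\in H$ and $h(z)=0$, and choose all other coordinates independently and uniformly. By Hoeffding's inequality, a given $f$ violates
\begin{equation}\label{eq:planted}
\Big|\corr_\y(f)-\frac{\bias(f_H)+\bias(f_H+h)}{2^{j+1}}\Big|\le2^{-j-i}
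\end{equation}
with probability at most $2\exp(-n^{2\delta}/2)$. Since $k=O(m^r)$, we can fix $\y$ so that \eqref{eq:planted} holds for all $f$.

Put $t=2^{-j-i+1}$. By \eqref{eq:planted}, each $f$ with $\corr_\y(f)\ge t$ has $f_H\in\mathcal B$ or $f_H\in h+\mathcal B$. This splits these states into two disjoint sets, each of size at most $2^{k-k_j}|\mathcal B|$. Also by \eqref{eq:planted}, each set contains $2^{k-k_j}$ states of correlation at least $2^{-j-2}$, namely those with $f_H=0$ and those with $f_H=h$, respectively.

One of the two sets, say $\mathcal S$, has probability at most $\frac12$. From any of its states, the probability of a step into the other set is at most \eqref{eq:jump}. Every other step out of $\mathcal S$ ends at a state of weight at most $\varphi(t)$. Theorem~\ref{thm:bottleneck} and \eqref{eq:edge} now give
$$
\frac1{4T}\le\Phi(\mathcal S)\le\frac1{8T}+\frac{T|\mathcal B|\,\varphi(t)}{\varphi(2^{-j-2})},
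$$
which proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Theorem~\ref{thm:fixed}}]
Fix a small $\delta>0$, and suppose that $T\le2^{\delta^2k}$ for some large $m$. Apply Lemma~\ref{lem:well} with $j=0,\ i-3,\ 2(i-3),\dots$ for as long as $i+j\le(\frac12-\delta)m$. There are at most $1/\delta$ values of $j$. The ratios telescope from $1/4$ down to $t_0=2^{-s}$, where $s$ is an integer with $(\frac12-2\delta)m\le s\le m/2$.

By Lemma~\ref{lem:count}, each value of $j$ contributes at most $i\binom{m-j}{r-1}+O(\delta^2k)$. Since $k=(1+o(1))m^r/r!$,
\begin{align}
\log\frac{\varphi(1/4)}{\varphi(t_0)}&\le\frac{m^r}{(r-1)!}\int_0^{1/2}(1-x)^{r-1}dx+O(\delta k)\notag\\
&=\big(1-2^{-r}+O(\delta)\big)k.\label{eq:upper}
\end{align}

On the other hand, by \eqref{eq:parseval} in $2s$ variables, each coset of $\RM(1,2s)$ in $\RM(r,2s)$ contains a polynomial of bias at least $2^{-s}$. Viewing these as polynomials in $m$ variables gives
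$$
\log N(t_0)\ge\binom{2s}{\le r}-2s-1\ge(1-O(\delta))k.
$$
Also $\log N(1/4)\le\Lambda_r(m,2)=O(m^{r-1})$. By Lemma~\ref{lem:growth}, the left side of \eqref{eq:upper} is at least $(1-O(\delta))k$. This is a contradiction when $\delta$ is small in terms of $r$, so we may take $c_r=\delta^2$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:general}}

For growing $r$ we replace the decoys of Lemma~\ref{lem:well} by single trapping states, as in \cite{XKW}, with one trap for each value of the correlation (Lemma~\ref{lem:trap}). Lemma~\ref{lem:ratio} supplies the counts needed in Lemma~\ref{lem:growth}. Both rest on Lemma~\ref{lem:subg}, which is an instance of Janson's covering argument \cite{Janson}. Constants in this section are absolute.

\begin{lemma}\label{lem:subg}
For a uniform $h\in\RM(r,m)$, real numbers $a_z$ that are not all zero, and $s>0$,
$$
\Pr\Big[\sum_za_z(-1)^{h(z)}\ge s\Big]\le\exp\Big(-\frac{ks^2}{2n\sum_za_z^2}\Big).
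$$
\end{lemma}

\begin{lemma}\label{lem:trap}
Let $2\le r<m$, and let $t\in(0,\frac14]$ be a multiple of $2/n$. Let $t'$ be the largest multiple of $2/n$ not exceeding $(1-2^{-r-2})t$, and put $E=\min\{k/2^r,\,t^2d\}$. If $40T^2(n+1)^2\le e^{E/128}$, then $\varphi(t)\le8T^2\varphi(t')$.
\end{lemma}

\begin{lemma}\label{lem:ratio}
Let $3\le r\le2m/3$ and $t_0=2^{-11-\lceil m/r\rceil}$. Then $\log\big(N(t_0)/N(1/4)\big)=\Omega(k)$ and $t_0^2d=\Omega(k/2^r)$.
\end{lemma}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:subg}}]
The $n$ translates of an information set are information sets, and they cover each point $k$ times. So the sum $X$ in the lemma is the average, over these translates $I$, of $\frac nk\sum_{z\in I}a_z(-1)^{h(z)}$. The signs on each $I$ are independent and uniform. H\"older's inequality gives $\ln\E e^{\lambda X}\le\frac{\lambda^2n}{2k}\sum_za_z^2$, and the Chernoff bound finishes the proof.
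\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:trap}}]
Say that a codeword $h$ \emph{covers} $g\ne0$ if $h$ vanishes on at least a quarter of the support of $g$. By Lemma~\ref{lem:subg}, a uniform $h$ fails to cover $g$ with probability at most $\exp(-k\wt(g)/(8n))\le e^{-E/8}$. By Markov's inequality we can fix $h\neq0$ that covers the all-ones word, such that the sum of $q(g)$ over uncovered $g\ne0$ is at most $4Te^{-E/8}$.

Let $Z$ be the zero set of $h$, so $|Z|\ge n/4$. Choose the signs $(-1)^{\y(z)}$ independently, with mean $tn/|Z|\in[t,1]$ on $Z$ and mean $0$ elsewhere. Condition on their sums over $Z$ and over its complement being exactly $tn$ and $0$. The numbers $|Z|$, $n$ and $tn$ are even, and a binomial variable with an integer mean has its mode there. So this event has probability at least $(n+1)^{-2}$. On it, $\corr_\y(0)=\corr_\y(h)=t$, and hence $\mu_\y(0)\le\frac12$.

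For a covered $g$, the sum $X_g$ of the signs over its support has unconditional mean at least $t\wt(g)/4$. By Hoeffding's inequality, $X_g<t\wt(g)/8$ has conditional probability at most $(n+1)^2e^{-t^2d/128}$. Outside this event,
$$
\corr_\y(g)=t-\tfrac2nX_g\le(1-2^{-r-2})t.
$$
Correlations are multiples of $2/n$, so then $\corr_\y(g)\le t'$. Consequently there is a $\y$ for which the sum of $q(g)$ over all $g\neq0$ with $\corr_\y(g)>t'$ is at most $5T(n+1)^2e^{-E/128}\le1/(8T)$. Theorem~\ref{thm:bottleneck} and \eqref{eq:edge} give
$$
\frac1{4T}\le\Phi(\{0\})\le\frac1{8T}+\frac{T\varphi(t')}{\varphi(t)},
$$
as required.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Lemma~\ref{lem:ratio}}]
Put $k'=\binom{m-10}{\le r}\ge2^{-10}k$.

We first bound $N(1/4)$ from above. For a subspace $H$ of dimension $10$, let $a_x$ be the mean of $(-1)^f$ on the coset $x$ of $H$, and let $\alpha_H(f)=(\E_xa_x^2)^{1/2}$. Then $\alpha_H(f)^2$ is the sum of $\bias(f+\xi)^2$ over the linear forms $\xi$ that vanish on $H$. For a uniform $H$, the nonnegative quantity $\alpha_H(f)^2-\bias(f)^2$ therefore has mean at most $2^{-10}$. So each $f$ with $\bias(f)\ge\frac14$ satisfies
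\begin{equation}\label{eq:aligned}
\bias(f)\ge\sqrt{32/33}\;\alpha_H(f)>0
\end{equation}
for at least half of all $H$.

For a fixed $H$, the $H$-invariant codewords form a copy of $\RM(r,m-10)$. Adding one of them to $f$ changes only the signs of the $a_x$. By Lemma~\ref{lem:subg} for this code, \eqref{eq:aligned} holds on at most a fraction $e^{-16k'/33}\le2^{-0.69k'}$ of each of its cosets. Hence $N(1/4)\le2\cdot2^{k-0.69k'}$.

Next let $s=10+\lceil m/r\rceil$. The subcode that vanishes on $\{z_1=\dots=z_s=0\}$ has dimension $k-\binom{m-s}{\le r}$ and average bias $2^{-s}=2t_0$. So at least a fraction $t_0$ of it has bias at least $t_0$. For $r\le m'\le m$, a uniformly chosen subset of $\{1,\dots,m'\}$ of size at most $r$ has mean size at least $r/2$, which gives
$$
\binom{m'-1}{\le r}\le\Big(1-\frac r{2m}\Big)\binom{m'}{\le r}.
$$
Since $m-s\ge r$ for large $m$, we get $\binom{m-s}{\le r}\le e^{-1/2}k'\le0.61k'$. Thus $N(t_0)\ge t_02^{k-0.61k'}$. The first claim follows, because $\log(1/t_0)=O(m)$ and $k'=\Omega(m^3)$.

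Finally, $t_0^2d\ge2^{-24}n^{1-2/r}/2^r$. If $r\le m/20$, the entropy bound on binomial sums gives $k\le n^{1/3}\le n^{1-2/r}$. If $r>m/20$, then $k\le n\le2^{40}n^{1-2/r}$.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Proof of Theorem~\ref{thm:general}}]
The sequence $\binom mr2^{-r}$ is log-concave in $r$, and it is exponentially large at $r=\lfloor2m/3\rfloor$. Hence $k/2^r=\Omega(m^3)$ in part 1), and $k/2^r=\Omega(m^2)$ in part 2).

For 1), take $t_0$ from Lemma~\ref{lem:ratio}. For all $t\in[t_0,\frac14]$ we have $E=\Omega(k/2^r)$. If the hypothesis of Lemma~\ref{lem:trap} fails for such a $t$, then $\log T=\Omega(k/2^r)$ and we are done. Otherwise, apply that lemma repeatedly, starting from $t=\frac14$. The correlation falls to $t_0$ or below within $J=O(2^rm/r)$ applications, so $\varphi(1/4)\le(8T^2)^J\varphi(t_0)$. Lemmas~\ref{lem:growth} and~\ref{lem:ratio} give
$$
J\log(8T^2)+\log(8T^3)=\Omega(k).
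$$
Since $T\ge2$, it follows that $\log T=\Omega(k/J)$.

For 2), take $t=\frac14$, for which $E\ge k/2^{r+4}$. As before, we may assume that Lemma~\ref{lem:trap} applies. It gives $e^{\beta}\le(8T^2)^{2^{r+4}}$. At least half of all codewords have nonnegative bias, so $1/T\le\mu_{\mathbf 0}(0)\le e^\beta/2^{k-1}$. Together these give $\log T=\Omega(k/2^r)$.
\end{IEEEproof}

\section{Conclusion}

For RM codes of order at most $2m/3$, a monotone reweighting of the likelihood can give Gibbs decoding polynomial worst-case cost exactly when the order is at most two. For each fixed higher order, the optimal cost is $2^{\Theta(k)}$. Our polynomial bounds concern block updates and minimum-weight moves, not single monomial flips, and they are not meant to compete with algebraic decoders. The lower bounds assume that the profile and the blocks are chosen before $\y$ is seen. We leave open whether a profile adapted to the received sequence can make order three tractable.

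\begin{thebibliography}{99}
\bibitem{Muller} D.~E. Muller, ``Application of Boolean algebra to switching circuit design and to error detection,'' \emph{Trans. IRE Prof. Group Electron. Comput.}, 1954.
\bibitem{Reed} I.~S. Reed, ``A class of multiple-error-correcting codes and the decoding scheme,'' \emph{Trans. IRE Prof. Group Inf. Theory}, 1954.
\bibitem{Kudekar} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{RP} G.~Reeves and H.~D. Pfister, ``Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{AS} E.~Abbe and C.~Sandon, ``A proof that Reed--Muller codes achieve Shannon capacity on symmetric channels,'' in \emph{Proc. FOCS}, 2023.
\bibitem{ASS} E.~Abbe, C.~Sandon, and O.~Sprumont, ``Tensor Reed--Muller codes: Achieving capacity with quasilinear decoding time,'' arXiv:2601.16164, 2026.
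\bibitem{GKZ} P.~Gopalan, A.~R. Klivans, and D.~Zuckerman, ``List-decoding Reed--Muller codes over small fields,'' in \emph{Proc. STOC}, 2008.
\bibitem{FT} R.~Fourquet and C.~Tavernier, ``An improved list decoding algorithm for the second order Reed--Muller codes and its applications,'' \emph{Des. Codes Cryptogr.}, 2008.
\bibitem{Neal} R.~M. Neal, ``Monte Carlo decoding of LDPC codes,'' workshop talk, 2001.
\bibitem{HK} J.-T. Huang and Y.-H. Kim, ``Parallel Monte Carlo Markov chain decoding of linear codes,'' in \emph{Proc. ISIT}, 2023.
\bibitem{XKW} X.~Xia, N.~Kwan, and L.~Wang, ``On the worst-case complexity of Gibbs decoding for Reed--Muller codes,'' arXiv:2505.00974, 2025.
\bibitem{JRK} S.~Jain, V.~A. Rameshwar, and N.~Kashyap, ``Estimating the weight enumerators of Reed--Muller codes via sampling,'' arXiv:2403.05893, 2024.
\bibitem{BN} B.~A. Berg and T.~Neuhaus, ``Multicanonical ensemble: A new approach to simulate first-order phase transitions,'' \emph{Phys. Rev. Lett.}, 1992.
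\bibitem{BR} N.~Bhatnagar and D.~Randall, ``Simulated tempering and swapping on mean-field models,'' arXiv:1508.04521, 2015.
\bibitem{Choi} M.~C.~H. Choi, ``Landscape modification meets spin systems: From torpid to rapid mixing, tunneling and annealing in the low-temperature regime,'' arXiv:2208.10054, 2022.
\bibitem{CGYZ} S.~Chen, W.~Gong, Q.~Ye, and Z.~Zhang, ``Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation,'' arXiv:2408.06967, 2024.
\bibitem{LP} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. Amer. Math. Soc., 2017.
\bibitem{Sinclair} A.~Sinclair, ``Improved bounds for mixing rates of Markov chains and multicommodity flow,'' \emph{Combin. Probab. Comput.}, 1992.
\bibitem{KLP} T.~Kaufman, S.~Lovett, and E.~Porat, ``Weight distribution and list-decoding size of Reed--Muller codes,'' \emph{IEEE Trans. Inf. Theory}, 2012.
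\bibitem{SS} O.~Sberlo and A.~Shpilka, ``On the performance of Reed--Muller codes with respect to random errors and erasures,'' arXiv:1811.12447, 2018.
\bibitem{AKZ} K.~Adiprasito, D.~Kazhdan, and T.~Ziegler, ``On the Schmidt and analytic ranks for trilinear forms,'' arXiv:2102.03659, 2021.
\bibitem{CM} A.~Cohen and G.~Moshkovitz, ``Structure vs.\ randomness for bilinear maps,'' \emph{Discrete Anal.}, 2022.
\bibitem{Lampert} A.~Lampert, ``Slice rank and analytic rank for trilinear forms,'' arXiv:2404.19704, 2024.
\bibitem{Janson} S.~Janson, ``Large deviations for sums of partly dependent random variables,'' \emph{Random Structures Algorithms}, 2004.
\end{thebibliography}

\end{document}
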